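# Exact Convergence Rates for Over-Parameterized Deep Regression with a Sobolev Norm Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** In dimension $d\ge3$, least squares over ReLU networks of bounded $W^{1,\infty}$ norm is known to have risk $O(n^{-1/d})$, however large the networks are. We prove that the same estimator is polynomially faster whenever the target has Hölder smoothness $\beta>1$ and the covariates have a positive Lipschitz density. For $\beta\ge3$ and densities with Lipschitz gradient, its worst-case risk is of exact order $n^{-\min\{3/(2d),\,2/(d+2)\}}$. The bounds have no logarithmic factors and require only a finite noise variance. We also show that some regularity of the density is necessary: without it, $n^{-1/d}$ cannot be improved even for a linear target.

**AMS subject classifications:** 62G08, 62G20, 68T07

**Key words:** Over-parameterization, exact convergence rate, Lipschitz constraint, bias, boundary layer.

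## 1 Introduction

Neural networks often have many more parameters than training samples, and error bounds that count parameters are then uninformative. One remedy is to constrain a norm of the function that the network computes. Jiao, Lu, Wu and Yang [5, Theorem 3.1] studied least squares over ReLU networks with $W^{1,\infty}$ norm at most $2B$. For targets in a Hölder ball of radius $B$ and smoothness $\beta\ge2$, they bounded the squared $L^2$ risk by a multiple of $n^{-1/d}$, independently of the width. This is the classical rate given by the entropy of a Lipschitz ball [1], and it does not improve with $\beta$.

Later work showed that this rate is attained at rough targets. For least squares under a Euclidean Lipschitz constraint and $d\ge3$, Peng [9] found the sup-norm rate $n^{-1/(2d)}$. Wang [14] proved that the worst-case squared $L^2$ risk is of order $n^{-1/d}$. Both lower bounds use triangular waves. Wang also obtained the rate $n^{-4/(3d-1)}$, $d\ge4$, at a linear target whose slope saturates the constraint, and bounded the variance by $O(n^{-2/(d+2)})$; see also [8]. To our knowledge, $n^{-1/d}$ has remained the best bound over the Hölder balls of [5] for every $\beta$. The closest analogue of our result is the rate $n^{-5/(2d)}$, $d\ge6$, for convex least squares at smooth strongly convex targets [16].

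Other network estimators constrain or penalize the weights [6, 12, 15]. When tuned to $n$ and $\beta$, those of [12, 15] nearly attain the minimax rate $n^{-2\beta/(2\beta+d)}$ in certain ranges of $\beta$. Our subject is the estimator of [5] itself, whose constraint does not depend on $n$ or $\beta$. Our contributions are the following.

- We improve its rate to $n^{-2\gamma/((\gamma+1)d)}$, where $\gamma=\min\{\beta,3,d/2\}$ for smooth designs. This includes the range $1<\beta<2$, which [5] does not cover.
- We prove matching lower bounds for $\beta\ge\min\{3,d/2\}$ in every dimension $d\ge3$.
- We show that $n^{-1/d}$ is the exact worst-case order if the design density is only bounded above and below.

Section 2 fixes notation and Section 3 presents the results. Section 4 gives the formal statements and the structure of the argument, and Section 5 lists what remains open. The appendix contains the complete proofs.

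## 2 Notations and background

Let $\Omega=[0,1]^d$ with $d\ge3$, and write $x=(x_1,x')$. For a vector, $|x|$ is the **maximum norm** and $|x|_1$ is the $\ell_1$ norm. For a set, $|Q|$ is its Lebesgue measure. The norm of $L^2(\Omega,dx)$ is $\|\cdot\|_2$, and $\lambda(\psi)=\int\psi\,d\lambda$. We write $\operatorname{med}$ for the median of three numbers and $[u]_t=\operatorname{med}(u,-t,t)$.

Constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, are deterministic. They depend only on $d$ and the parameters $\alpha,\beta,A,B,V$ introduced below. A constant $C_d$ depends only on $d$.

### 2.1 Sobolev space

For a Lipschitz function $f$, put
$$Jf=(J_0f,\dots,J_df)=(f,\partial_1f,\dots,\partial_df),\qquad \|f\|_{W^{1,\infty}}=\operatorname*{ess\,sup}_\Omega|Jf|.$$
The ball $\mathcal F=\{f:\|f\|_{W^{1,\infty}}\le2B\}$ is convex, compact in the uniform norm, and closed under pointwise maxima and minima.

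### 2.2 Hölder space

Let $\beta=k+r$ with $k\in\mathbb N_0$ and $r\in(0,1]$. A function lies in $\mathcal H^\beta(\Omega,B)$ if its partial derivatives of order at most $k$ are bounded by $B$, and those of order $k$ are $r$-Hölder with constant $B$ for the Euclidean distance.

### 2.3 Neural network

A network of depth $L$ and width $W$ alternates $L$ affine maps with the activation $\sigma(t)=\max\{t,0\}$, and has at most $W$ units in each hidden layer. As in [5],
$$\mathcal P=\mathcal{NN}(W,L,\|\cdot\|_{W^{1,\infty}},2B)$$
is the set of such network functions that belong to $\mathcal F$.

## 3 Main result

### 3.1 Regression model

We observe $n$ independent copies $(X_i,Y_i)$ of
$$Y=f_0(X)+\xi .$$
Here $X$ has law $\mu$ on $\Omega$, and $\xi$ is independent of $X$ with $\mathbb E\xi=0$ and $\mathbb E\xi^2\le V^2$. Let $\widehat{\mathcal L}(f)=\frac1n\sum_i(f(X_i)-Y_i)^2$. The estimator is any measurable choice of $\widehat f_\theta\in\mathcal P$ such that
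$$\widehat{\mathcal L}(\widehat f_\theta)\le\inf_{f\in\mathcal P}\widehat{\mathcal L}(f)+B^2n^{-2/d}.\tag{3.1}$$
In particular, exact minimizers are covered. The risk is $\mathcal R=\mathbb E\|\widehat f_\theta-f_0\|^2_{L^2(\mu)}$.

**Theorem 3.1** (Informal version of Theorem 4.2). *Let $f_0\in\mathcal H^\beta(\Omega,B)$ with $\beta>1$, and let $\mu$ have a positive density of Hölder smoothness $\alpha\ge1$. For every depth $L\ge2$ and every sufficiently large width,*
$$\mathcal R\le C\,n^{-\frac{2\gamma}{(\gamma+1)d}},\qquad \gamma=\min\{\beta,\ \alpha+1,\ 3,\ d/2\}.\tag{3.2}$$

Since $\gamma>1$, the exponent always exceeds $1/d$. The table shows it for $\alpha\ge2$, which includes the uniform design.

| | $d=3,4$ | $d=5$ | $d\ge6$ |
|---|---|---|---|
| [5], $\beta\ge2$ | $1/d$ | $1/5$ | $1/d$ |
| Theorem 3.1, $\beta=2$ | $2/(d+2)$, exact | $4/15$ | $4/(3d)$ |
| Theorem 3.1, $\beta\ge3$ | $2/(d+2)$, exact | $2/7$, exact | $3/(2d)$, exact |

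### 3.2 Sharpness of the rate

**Theorem 3.2** (Informal version of Theorem 4.3 and Corollary 4.1). *If $\min\{\beta,\alpha+1\}\ge\min\{3,d/2\}$, the worst-case risk in the setting of Theorem 3.1 is of exact order*
$$n^{-\min\{\frac3{2d},\,\frac2{d+2}\}}.$$
*For $d\ge6$, this order is attained at $f_0(x)=Bx_1$ with uniform design and Gaussian noise.*

Thus the estimator benefits from smoothness that its constraint does not impose, but only up to a fixed limit.

### 3.3 The smoothness of the design

The bound in [5] is stated without conditions on $\mu$. It cannot be improved in that generality.

**Theorem 3.3** (Informal version of Theorem 4.4). *Let $f_0(x)=Bx_1$ and let the noise be Gaussian. There are design densities $\rho_n$, bounded above and below uniformly in $n$, for which $\mathcal R\ge cn^{-1/d}$.*

## 4 Proof sketch

Dividing the responses by $B$, we assume $B=1$ from now on.

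### 4.1 Proof sketch of Theorem 3.1

**Assumption 4.1.** $f_0\in\mathcal H^\beta(\Omega,1)$ with $\beta>1$, and $\mu$ has a density $\rho$ with $A^{-1}\le\rho\le A$.

**Assumption 4.2.** Either $L\ge2$ and $W\ge C_dn^6$ with $C_d$ large enough, or $L\ge\log_2(n+1)+3$ and $W\ge2dn$.

**Assumption 4.3.** $\rho\in\mathcal H^\alpha(\Omega,A)$ with $\alpha\ge1$.

Assumptions 4.1 and 4.2 hold throughout. Assumption 4.3 holds in this subsection, but Lemma 4.1 and Proposition 4.2 do not use it.

**Step 1. Error decomposition.** Put
$$\epsilon=n^{-1/d},\qquad\mu_n=\frac1n\sum_i\delta_{X_i},\qquad\nu=\frac1n\sum_i\xi_i\delta_{X_i},\qquad\|g\|_n^2=\mu_n(g^2).$$
All minimizers of $\widehat{\mathcal L}$ over $\mathcal F$ have the same values $\widehat y_i$ at the points $X_i$. We fix the minimizer
$$\widehat f(x)=\min\Big\{2,\ \min_i\big(\widehat y_i+2|x-X_i|_1\big)\Big\},\tag{4.1}$$
which is a symmetric measurable function of the data. Set
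$$w=\widehat f-f_0,\qquad\mathcal E^2=\epsilon^2+\mathbb E\|w\|_n^2 .$$
Then $|Jw|\le3$, and first-order optimality gives
$$\nu(\psi)-\mu_n(w\psi)\le0\quad\text{whenever }\widehat f+t\psi\in\mathcal F\text{ for some }t>0.\tag{4.2}$$

We need a local form of the dyadic estimate that goes back to Dudley [4]. Let $\psi^\sharp(x)$ be the essential supremum of $|J\psi|$ over $\{y\in\Omega:|y-x|\le2\epsilon\}$.

**Lemma 4.1.** *(i) Let $\lambda$ be a random signed measure on $\Omega$. Suppose that $\mathbb E\lambda(Q)^2\le v^2|Q|/n$ and $\mathbb E|\lambda|(Q)^2\le v^2|Q|^2$ for all dyadic cubes $Q$ of side at least $\epsilon$. Then there is a random function $G\ge0$ with $\sup_x\mathbb EG(x)^2\le C_dv^2\epsilon^2$ such that*
$$|\lambda(\psi)|\le\int_\Omega G\,\psi^\sharp\,dx\quad\text{simultaneously for all Lipschitz }\psi .$$
*This applies to $\nu$ and to $\mu_n-\mu$, with $v$ depending only on $V$ and $\sup\rho$.*

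*(ii) Every random $g$ with $\|g\|_{W^{1,\infty}}\lesssim1$ satisfies $\epsilon^2+\mathbb E\|g\|_n^2\asymp\epsilon^2+\mathbb E\|g\|_2^2$.*

With $\gamma$ as in (3.2) and $\kappa=1/100$, define
$$h=\epsilon^{1/2},\qquad H=\epsilon^{1/(\gamma+1)},\qquad\delta=\epsilon/H=H^\gamma,$$
$$\Delta(x)=\kappa\operatorname{dist}(x,\partial\Omega),\qquad\ell=\operatorname{med}(h,\Delta,H),\qquad\omega=H^{\gamma-1}+(3H-\Delta)_+ .$$
The local length scale $\ell$ increases from $h$ at the boundary to at most $H$ in the interior. We have $\int\ell^{-2}\lesssim H^{-2}+h^{-1}$ and $\int\omega\lesssim H^{\gamma-1}+H^2$. Since $1<\gamma\le\min\{3,d/2\}$,
$$\epsilon^2+h^3+n^{-2/(d+2)}+\|\epsilon/\ell\|_2^2+\epsilon\int_\Omega\omega\,dx\lesssim\delta^2.\tag{4.3}$$

Let $\bar w=[w]_\ell$. As $|J\ell|\le1$, we have $f_0+\bar w=\operatorname{med}(\widehat f,f_0-\ell,f_0+\ell)\in\mathcal F$. Define
$$b(x)=\mathbb E[\bar w(X_i)\mid X_i=x].$$
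This function does not depend on $i$, and $|b|\le\ell$.

**Proposition 4.1.**
$$\mathcal E^2\le\epsilon^2+\underbrace{\mathbb E\|\bar w-b\|_n^2}_{\mathcal E_{var}}+\underbrace{\|b\|^2_{L^2(\mu)}}_{\mathcal E_{bias}}+\underbrace{\mathbb E\mu_n\big(w^2\mathbf 1_{\{|w|\ge\ell\}}\big)}_{\mathcal E_{tail}} .$$

*Proof.* Use $w^2\le\bar w^2+w^2\mathbf 1_{\{|w|\ge\ell\}}$ and the orthogonality of conditional expectation. □

**Step 2. Approximation error bound.** The networks approximate $\widehat f$ itself. Upper and lower bounds therefore both pass from $\widehat f$ to $\widehat f_\theta$.

**Proposition 4.2.** *We have $\mathbb E\|\widehat f_\theta-\widehat f\|_n^2\lesssim\epsilon^2$, and hence $\mathcal R+\epsilon^2\asymp\mathcal E^2$.*

**Step 3. Statistical error bound.** The variance bound is a version of [14, Theorem 4] for our constraint and for noise with only two moments.

**Proposition 4.3.** $\mathcal E_{var}\lesssim n^{-2/(d+2)}$.

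The next lemma extends (4.2) to directions that slightly violate the constraint. It uses the gap between the radii $1$ and $2$, as do the local perturbation arguments of [9, 11]. Write
$$R(\phi)=\nu(\phi)-\mu_n(\bar w\phi).$$

**Lemma 4.2.** *Let $U\ge0$ and $\phi$ be random Lipschitz functions with*
$$\|U\|_{W^{1,\infty}}\lesssim1,\qquad\mathbb E\|U\|_2^2\lesssim\mathcal E^2,\qquad|\phi|\lesssim\ell,\qquad|\nabla\phi|\lesssim1 .$$
*Suppose that, for some bounded measurable function $a\ge0$,*
$$|J\phi+aJ\widehat f|\le2a+C(U/\ell+\omega)\quad\text{a.e. on }\{|w|<\ell\}.\tag{4.4}$$
*Then $\mathbb ER(\phi)\le C'(\delta\mathcal E+\delta^2)$. Moreover, $\mathcal E_{tail}\lesssim\delta\mathcal E+\delta^2$.*

The main estimate concerns the bias.

**Theorem 4.1.** $\mathcal E_{bias}\lesssim\delta\mathcal E+\delta^2$.

To prove it, we exchange the design points of two nearby patches by a map that preserves $\mu$, refit, and move the new error back. The old and new errors have the same expected correlation with the noise. When their difference is used in Lemma 4.2, the noise term responsible for the rate $n^{-1/d}$ cancels. What remains controls the local oscillation of $b$.

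This combines the comparison of a minimizer with its translates, familiar from elliptic regularity [10], with the symmetrization identity for exchangeable pairs [13].

**Step 4. Total error bound.**

**Theorem 4.2.** *Under Assumptions 4.1–4.3, every estimator satisfying (3.1) obeys (3.2). The constant depends only on $d,\alpha,\beta,A,B,V$.*

*Proof.* Propositions 4.1 and 4.3, Lemma 4.2, Theorem 4.1 and (4.3) give $\mathcal E^2\lesssim\delta\mathcal E+\delta^2$. Hence $\mathcal E\lesssim\delta$. By Proposition 4.2, $\mathcal R\lesssim\delta^2=n^{-2\gamma/((\gamma+1)d)}$. □

**Remark 4.1.** The architecture enters only through Proposition 4.2. All results hold for any subclass of $\mathcal F$ that is $O(n^{-2/d})$-dense in $\mathcal F$ for the uniform norm.

### 4.2 Proof sketch of Theorem 3.2

Let $V>0$. As in [9, 14], we compare how much noise can be fitted at different slopes. Here the slope $e_1=(1,0,\dots,0)$ is only half of the permitted one, so we need a strict comparison well inside the constraint. For a closed axis-parallel cube $Q\subset\Omega$ and $|p|\le1$, let
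$$S_Q(p)=\mathbb E\max\{\nu(v):\ v\text{ is Lipschitz on }\mathbb R^d,\ v=0\text{ off }Q,\ |p+\nabla v|\le2\}.$$

**Lemma 4.3.** *Let $\xi\sim N(0,V^2)$ and $\rho\le2$. There are $c_0,C_0>0$, depending only on $d$ and $V$, with the following property. If $Q$ has side $s\ge C_0\epsilon$ and $\rho$ is a.e. equal on $Q$ to a constant at least $1$, then*
$$S_Q(e_1)+c_0\epsilon|Q|\le S_Q(0)\le C_0\epsilon|Q| .$$

The proof uses a fixed point argument and a Gaussian perturbation of the noise, a device from the study of near-optimizers [2]. The lemma suggests that the estimator flattens in a boundary layer of width $h$, at a squared error of order $h^2\cdot h$. Part (i) below proves a lower bound of that order.

**Theorem 4.3.** *Let $\mu$ be uniform. The following hold for all large $n$ and every estimator satisfying (3.1).*

*(i) If $f_0(x)=x_1$ and $\xi\sim N(0,V^2)$, then $\mathcal R\ge cn^{-3/(2d)}$.*

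*(ii) If $f_0=0$, there is a symmetric noise law of variance $V^2$, depending on $n$, for which $\mathcal R\ge cn^{-2/(d+2)}$.*

**Corollary 4.1.** *Let $A\ge1$ and $\min\{\beta,\alpha+1\}\ge\min\{3,d/2\}$. For large $n$,*
$$\sup\mathcal R\asymp n^{-\min\{3/(2d),\,2/(d+2)\}}.$$
*The supremum is over all $f_0,\rho$ satisfying Assumptions 4.1 and 4.3 and all centered noise laws of variance at most $V^2$.*

*Proof.* Here $\gamma=\min\{3,d/2\}$, and both models in Theorem 4.3 are admissible. Combine Theorems 4.2 and 4.3. □

### 4.3 Proof sketch of Theorem 3.3

We insert slabs of low density at spacing of order $h$. Lemma 4.3 can then be used on half of $\Omega$ instead of on one layer.

**Theorem 4.4.** *Let $f_0(x)=x_1$ and $\xi\sim N(0,V^2)$. There are $\rho_0,c>0$, depending only on $d$ and $V$, and densities $\rho_n$ with $\rho_0\le\rho_n\le2$, such that $\mathcal R\ge cn^{-1/d}$ for all large $n$ and every estimator satisfying (3.1).*

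## 5 Conclusion

For smooth targets and designs, least squares over $W^{1,\infty}$-bounded networks of any sufficiently large size has worst-case risk of exact order $n^{-\min\{3/(2d),2/(d+2)\}}$. The earlier rate $n^{-1/d}$ is exact when the design may be rough.

Three questions remain open. We do not know whether (3.2) is sharp when $\gamma<\min\{3,d/2\}$. For $d\le5$, our matching lower bound uses noise that depends on $n$, so a fixed Gaussian law may allow a faster rate. Finally, our truncation arguments are specific to first-order constraints and do not cover the higher-order constraints or the deep Ritz method of [5].

## A Appendix

### A.1 Proof of the upper bound

#### A.1.1 Proof of Lemma 4.1

(i) Choose $m$ with $\epsilon\le2^{-m}<2\epsilon$, and let $\mathcal Q_k$ be the dyadic partition of side $2^{-k}$. Write $Q^+$ for the parent of $Q$ and $\psi_Q$ for the Lebesgue mean of $\psi$ on $Q$. Then
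$$\lambda(\psi)=\lambda(\Omega)\psi_\Omega+\sum_{k=1}^m\sum_{Q\in\mathcal Q_k}\lambda(Q)(\psi_Q-\psi_{Q^+})+\sum_{Q\in\mathcal Q_m}\int_Q(\psi-\psi_Q)\,d\lambda .$$
The Poincaré inequality gives $|\psi_Q-\psi_{Q^+}|\le C_d2^{k(d-1)}\int_{Q^+}|\nabla\psi|$. For $x\in Q\in\mathcal Q_m$, we have $\sup_Q|\psi-\psi_Q|\le2d\epsilon\,\psi^\sharp(x)$. We may therefore take
$$G=|\lambda(\Omega)|+C_d\sum_{k=1}^m\sum_{Q\in\mathcal Q_k}2^{k(d-1)}|\lambda(Q)|\mathbf 1_{Q^+}+2d\epsilon\sum_{Q\in\mathcal Q_m}\frac{|\lambda|(Q)}{|Q|}\mathbf 1_Q .$$
Since $d\ge3$, Minkowski's inequality yields
$$(\mathbb EG(x)^2)^{1/2}\le C_dv\Big(n^{-1/2}\sum_{k=0}^m2^{k(d/2-1)}+\epsilon\Big)\le C_dv\epsilon .$$
The hypotheses hold for $\nu$ because $|Q|\ge1/n$ and
$$\mathbb E\nu(Q)^2\le V^2\mu(Q)/n,\qquad\mathbb E|\nu|(Q)^2\le V^2\big(\mu(Q)/n+\mu(Q)^2\big).\tag{A.1}$$
The same computation applies to $\mu_n-\mu$.

(ii) We have $(g^2)^\sharp\lesssim|g|+\epsilon$. By (i) and the Cauchy–Schwarz inequality,
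$$\mathbb E|(\mu_n-\mu)(g^2)|\le C\epsilon(\mathbb E\|g\|_2^2)^{1/2}+C\epsilon^2\le\tfrac12\mathbb E\mu(g^2)+C\epsilon^2 .$$
Since $\mu(g^2)\asymp\|g\|_2^2$, the claim follows. □

#### A.1.2 Proof of Proposition 4.2

We first find $g\in\mathcal P$ with $\|g-\widehat f\|_\infty\lesssim\epsilon^2$. Depth can always be added through the identity $u=\sigma(u)-\sigma(-u)$.

In the second case of Assumption 4.2, take $g=\widehat f$. One layer of $2dn$ units computes the cones in (4.1). A further $\lceil\log_2(n+1)\rceil$ layers compute the minimum, using $\min\{u,v\}=\sigma(u)-\sigma(-u)-\sigma(u-v)$.

In the first case, let $N=\lceil\epsilon^{-2}\rceil$ and extend $\widehat f$ by even reflections to a $2$-periodic function. The Jackson kernel of degree at most $N$ is a nonnegative trigonometric polynomial with integral one and first absolute moment $O(1/N)$ [3, Chapter 7]. Convolving with it in each variable gives a function in $\mathcal F$ within $O(1/N)$ of $\widehat f$. This function is a sum of $O(N^d)$ terms $a_k\cos(\pi k\cdot x+c_k)$ with $|a_k|\lesssim1$ and $|k|\le N$.

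Replace the cosine by its piecewise linear interpolant of mesh $N^{-d-2}$. This changes the sum by $O(1/N)$ in $W^{1,\infty}$. The result is a network with one hidden layer of $O(N^{2d+3})\le C_dn^6$ units. Dividing it by $1+C_d/N$ gives the required $g$.

By (4.2) and (3.1),
$$\|\widehat f_\theta-\widehat f\|_n^2\le\widehat{\mathcal L}(\widehat f_\theta)-\widehat{\mathcal L}(\widehat f)\le\epsilon^2+\|g-\widehat f\|_\infty\cdot\frac1n\sum_i(6+2|\xi_i|).$$
Taking expectations proves the first claim. The second follows from the triangle inequality and Lemma 4.1(ii). □

#### A.1.3 Proof of Proposition 4.3

Replace $(X_j,\xi_j)$ by an independent copy $(X_j^*,\xi_j^*)$. Let $\widehat f^*$ be the new fit and put $g=\widehat f-\widehat f^*$. For $t>0$, the functions $\widehat f-[g]_t$ and $\widehat f^*+[g]_t$ lie in $\mathcal F$. Indeed, their values lie between $\widehat f$ and $\widehat f^*$, and their gradients equal $\nabla\widehat f$ or $\nabla\widehat f^*$ a.e.

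Adding the two corresponding inequalities (4.2) gives
$$\sum_{i\ne j}g(X_i)[g(X_i)]_t\le t\,(6+|\xi_j|+|\xi_j^*|).$$
Dividing by $t$ and letting $t\downarrow0$, we obtain
$$\sum_{i\ne j}|g(X_i)|\le6+|\xi_j|+|\xi_j^*|.\tag{A.2}$$

Partition $\Omega$ into cubes $Q$ of side $r=1/\lceil n^{1/(d+2)}\rceil$, and let $Z_Q=\mu_n(w\mathbf 1_Q)$. By (A.2), the replacement changes the vector $(Z_Q)_Q$ by at most $(12+|\xi_j|+|\xi_j^*|)/n$ in $\ell_1$, and hence in $\ell_2$. The Efron–Stein inequality gives $\sum_Q\operatorname{Var}Z_Q\lesssim1/n$. Also $\sum_Q\operatorname{Var}\mu_n(Q)\le1/n$.

Put $\widehat c_Q=Z_Q/\mu_n(Q)$, with $0/0=0$, and $c_Q=\mathbb EZ_Q/\mu(Q)$. Both lie in $[-3,3]$, and
$$\mu(Q)(\widehat c_Q-c_Q)=Z_Q-\mathbb EZ_Q-\widehat c_Q\big(\mu_n(Q)-\mu(Q)\big).$$
Using $\mu_n(Q)\le2\mu(Q)+(\mu_n(Q)-\mu(Q))^2/\mu(Q)$, we get
$$\mathbb E\sum_Q\mu_n(Q)(\widehat c_Q-c_Q)^2\lesssim\sum_Q\frac{\operatorname{Var}Z_Q+\operatorname{Var}\mu_n(Q)}{\mu(Q)}\lesssim\frac1{nr^d}.$$
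For $X_i\in Q$ we have $|w(X_i)-\widehat c_Q|\lesssim r$. So the deterministic function $u=\sum_Qc_Q\mathbf 1_Q$ satisfies
$$\mathbb E\|w-u\|_n^2\lesssim r^2+(nr^d)^{-1}\lesssim n^{-2/(d+2)}.$$
Conditional expectation minimizes mean squared error, so $\mathcal E_{var}\le\mathbb E\|\bar w-[u]_\ell\|_n^2\le\mathbb E\|w-u\|_n^2$. □

#### A.1.4 Proof of Lemma 4.2

*A slowly varying weight.* Let $F=U+|w|$ and define
$$\Lambda_0(x)=\max_{y\in\Omega}\{F(y)-\kappa|x-y|\},\qquad\Lambda=\epsilon+\Lambda_0+\tfrac15\ell\omega,\qquad\Theta=\frac{\Lambda}{\Lambda+\ell}.$$
For the maximum norm, $\ell$, $\omega$ and $\Lambda_0$ are $\kappa$-Lipschitz. Since $\ell\le1$ and $\omega\le4$, the function $\Lambda$ is $2\kappa$-Lipschitz. Hence $|\nabla\log\Theta|_1\le5\kappa/\Lambda$. As $\Lambda\ge\epsilon+|w|$, it follows that
$$|w||\nabla\Theta|\le\tfrac12\Theta,\qquad(\Theta w)^\sharp\lesssim\Theta,\qquad\tfrac12\min\{1,\Lambda/\ell\}\le\Theta\le\Lambda/\ell.\tag{A.3}$$

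If $y$ attains the maximum in $\Lambda_0(x)$, then $|x-y|\le F(y)/\kappa$. Since $\|F\|_{W^{1,\infty}}\lesssim1$, we have $F\ge F(y)/2$ on a subset of $\Omega$ of volume at least $cF(y)^d$ within distance $CF(y)$ of $x$. Thus $\Lambda_0(x)\le F(y)$ is at most a constant times the Hardy–Littlewood maximal function of $F\mathbf 1_\Omega$ at $x$. The maximal inequality and Lemma 4.1(ii) give $\mathbb E\|\Lambda_0\|_2^2\lesssim\mathcal E^2$.

*A feasible direction.* The set $\{\Lambda\ge\ell\}$ contains $\{|w|\ge\ell\}$, and $\Theta\ge1/2$ on it. Redefine $a=0$ on this set. By (4.4) and $|J\phi|\lesssim1$, there is a constant $M\ge1$ such that
$$|J\phi+aJ\widehat f|\le2a+\tfrac12M\Theta\quad\text{a.e. on }\Omega .$$
Let $\psi=\phi-M\Theta w$ and $\tilde a=a+M\Theta$. Then
$$J\psi+\tilde aJ\widehat f=(J\phi+aJ\widehat f)+M\Theta Jf_0-M(0,w\nabla\Theta).$$
By $|Jf_0|\le1$ and (A.3), the right side has norm at most $2\tilde a$. For $0<t\le1/\sup\tilde a$, we obtain
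$$|J(\widehat f+t\psi)|\le2(1-t\tilde a)+2t\tilde a=2.$$
So (4.2) applies to $\psi$. With $G$ from Lemma 4.1 for $\nu$, it gives
$$\nu(\phi)-\mu_n(w\phi)+M\mu_n(\Theta w^2)\le M\nu(\Theta w)\le C\int_\Omega G\Lambda/\ell\,dx.\tag{A.4}$$

*Conclusion.* By Cauchy–Schwarz and (4.3),
$$\mathbb E\int G\Lambda/\ell\lesssim\|\epsilon/\ell\|_2\big(\epsilon^2+\mathbb E\|\Lambda_0\|_2^2\big)^{1/2}+\epsilon\int\omega\lesssim\delta\mathcal E+\delta^2 .$$
Taking $\phi=U=a=0$ in (A.4) proves the bound on $\mathcal E_{tail}$. For general $\phi$, we have $|(w-\bar w)\phi|\lesssim w^2\mathbf 1_{\{|w|\ge\ell\}}$. Therefore
$$\mathbb ER(\phi)\le\mathbb E[\nu(\phi)-\mu_n(w\phi)]+C\mathcal E_{tail},$$
and (A.4) completes the proof. □

#### A.1.5 Proof of Theorem 4.1

**(a) Exchanging two patches.** Let $\Omega_k=\{x\in\Omega:\Delta(x)\ge kh\}$ for $k=1,2$. On $\Omega_1$ we have $\ell\le\Delta$. Put $s=s(z,y)=\min\{\ell(z),\ell(y)\}$ and
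$$P=\{(z,y)\in\Omega_1\times\Omega_1:\ s\le|z-y|\le8s\},\qquad d\pi=s^{-2d}\,dz\,dy .$$
Both $P$ and $\pi$ are symmetric in $(z,y)$.

For $z\in\Omega_1$, consider the triangular map (compare [7])
$$\Gamma_z(x)=\Big(\int_{z_1}^{x_1}\rho(t,x')\,dt,\ x'-z'\Big).$$
It is bi-Lipschitz, uniformly in $z$, and sends $\mu$ to Lebesgue measure on its image. It satisfies $|x-z|\le A|\Gamma_z(x)|$, and its image contains $\{u:|u|<\operatorname{dist}(z,\partial\Omega)/A\}$.

For $(z,y)\in P$, set
$$\zeta_{zy}=\big(1-2A|\Gamma_z|/s\big)_+,\qquad O_{zy}=\{\zeta_{zy}>0\}\subset\{x:|x-z|<s/2\}.$$
The patches $O_{zy}$ and $O_{yz}$ are disjoint. On both of them $\ell\asymp s$, so
$$|\nabla\zeta_{zy}|\lesssim1/\ell,\qquad\sup_x\pi\{(z,y):x\in O_{zy}\}\lesssim1.\tag{A.5}$$
Define $T=T_{zy}$ to be $\Gamma_y^{-1}\Gamma_z$ on $O_{zy}$, $\Gamma_z^{-1}\Gamma_y$ on $O_{yz}$, and the identity elsewhere. Then $T$ is an involution that preserves $\mu$. Moreover, $T_{yz}=T_{zy}$ and $\zeta_{yz}\circ T=\zeta_{zy}$.

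We claim that, a.e. on $O_{zy}$,
$$Tx=x+y-z+O(s^2),\qquad DT(x)=\operatorname{diag}\Big(\frac{\rho(x)}{\rho(Tx)},1,\dots,1\Big)+O(s^{\gamma-1}).\tag{A.6}$$
Indeed, $Tx=(\tau,\tilde x')$, where $\tilde x'=x'+y'-z'$ and
$$\int_{y_1}^{\tau}\rho(t,\tilde x')\,dt=\int_{z_1}^{x_1}\rho(t,x')\,dt .$$
On both segments $\rho=\rho(x)+O(s)$, so $\tau-y_1=x_1-z_1+O(s^2)$. Differentiation gives $\partial_1\tau=\rho(x)/\rho(Tx)$ and, for $j\ge2$,
$$\rho(Tx)\,\partial_j\tau=\int_{z_1}^{x_1}\partial_j\rho(t,x')\,dt-\int_{y_1}^{\tau}\partial_j\rho(t,\tilde x')\,dt .$$
The right side is $O(s)$, which suffices if $\gamma\le2$. If $\gamma>2$, then $\partial_j\rho=\partial_j\rho(x)+O(s^{\gamma-2})$ on both segments, and the right side is $O(s^2+s^{\gamma-1})$. This proves (A.6).

Next, every $g\in\mathcal H^{\gamma-1}(\Omega,C)$ satisfies
$$\Big|\int_P\zeta_{zy}(x)^2\big(g(T_{zy}x)-g(x)\big)\,d\pi\Big|\lesssim\omega(x).\tag{A.7}$$
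Since $|Tx-x|\lesssim H$, the left side is $O(H^{\min\{1,\gamma-1\}})$. This suffices if $\gamma\le2$ or $\Delta(x)<2H$.

In the remaining case, all points within distance $9H$ of $x$ lie in $\Omega_1$ and have $\ell=H$. For each contributing $z$, the variable $y$ then ranges over the full shell $H\le|y-z|\le8H$, and its weight does not depend on $y$. By (A.6),
$$g(Tx)-g(x)=\nabla g(x)\cdot(y-z)+O(H^{\gamma-1}).$$
The linear term integrates to zero over the shell, which proves (A.7).

**(b) The first test function.** Let $\bar w^T$ be the function $\bar w$ computed from the data $(TX_i,\ f_0(TX_i)+\xi_i)_{i\le n}$. These data have the same law as the original sample. Define
$$w_{zy}=\bar w^T\circ T,\qquad\phi_1=\int_P\zeta_{zy}^2\,(w_{zy}-\bar w)\,d\pi,$$
$$a=\int_P\zeta_{zy}^2\,d\pi,\qquad U_1=|w|+\int_P\zeta_{zy}|w_{zy}|\,d\pi .$$
We check the hypotheses of Lemma 4.2. On $O_{zy}$ we have $|w_{zy}|\lesssim\ell$ and $|\nabla w_{zy}|\lesssim1$. Hence (A.5) gives $a\lesssim1$, $|\phi_1|\lesssim\ell$, $|\nabla\phi_1|\lesssim1$ and $\|U_1\|_{W^{1,\infty}}\lesssim1$. By Cauchy–Schwarz and equality in law,
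$$\mathbb E\big\|U_1-|w|\big\|_2^2\lesssim\int_P\int_{O_{zy}}\mathbb Ew_{zy}^2\,d\mu\,d\pi=\int_P\int_{O_{yz}}\mathbb E\bar w^2\,d\mu\,d\pi\lesssim\mathbb E\|w\|_2^2 .$$
Thus $\mathbb E\|U_1\|_2^2\lesssim\mathcal E^2$.

It remains to verify (4.4). For $x\in O_{zy}$, let $m_1=\rho(x)/\rho(Tx)$, and let $m_j=1$ for $j\in\{0,2,\dots,d\}$. Let $p=(J(f_0+\bar w^T))(Tx)$, so that $|p|\le2$. The chain rule and (A.6) give
$$J_jw_{zy}(x)=m_j\big(p_j-J_jf_0(Tx)\big)+O(H^{\gamma-1}).$$
On $\{|w|<\ell\}$ we have $J\bar w=J\widehat f-Jf_0$. The terms of $J\phi_1$ in which a derivative falls on $\zeta_{zy}^2$ are $O(U_1/\ell)$. Therefore, a.e. on this set,
$$\begin{aligned}|J_j\phi_1+aJ_j\widehat f|\le{}&2a+2\Big|\int_P\zeta_{zy}^2(m_j-1)\,d\pi\Big|\\&+\Big|\int_P\zeta_{zy}^2\big(m_jJ_jf_0(Tx)-J_jf_0(x)\big)\,d\pi\Big|+C\big(U_1/\ell+H^{\gamma-1}\big).\end{aligned}$$
For $j\ne1$, apply (A.7) to $g=J_jf_0$. For $j=1$, the two integrals are $\rho(x)$ times the integral in (A.7), with $g=1/\rho$ and $g=\partial_1f_0/\rho$ respectively. All these functions lie in $\mathcal H^{\gamma-1}(\Omega,C)$, because $\gamma\le\min\{\beta,\alpha+1\}$. So (4.4) holds, and
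$$\mathbb ER(\phi_1)\le C(\delta\mathcal E+\delta^2).\tag{A.8}$$

**(c) Cancellation of the noise.** Fix $i$ and $(z,y)$, and write $u=\bar w(X_i)$ and $\tilde u=w_{zy}(X_i)$. Applying $T$ to all design points preserves the joint law of the design and the noise. It interchanges $u$ and $\tilde u$, and it turns $\zeta_{yz}(X_i)$ into $\zeta_{zy}(X_i)$. Hence
$$\mathbb E\big[\zeta_{yz}(X_i)^2(\xi_i-u)(\tilde u-u)\big]=\mathbb E\big[\zeta_{zy}(X_i)^2(\xi_i-\tilde u)(u-\tilde u)\big].$$
Average the contributions of $(z,y)$ and $(y,z)$ to $\mathbb ER(\phi_1)$. The terms containing $\xi_i$ cancel, and we obtain
$$\begin{aligned}\mathbb ER(\phi_1)&=\frac12\int_P\mathbb E\mu_n\big(\zeta_{zy}^2(w_{zy}-\bar w)^2\big)\,d\pi\\&\ge\frac12\int_P\mu\big(\zeta_{zy}^2(b\circ T-b)^2\big)\,d\pi\\&\ge\frac18\int_P\int_{|v|\le s/(4A)}\big(b(\Gamma_y^{-1}v)-b(\Gamma_z^{-1}v)\big)^2\,dv\,d\pi .\end{aligned}\tag{A.9}$$
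The second line uses Jensen's inequality and $\mathbb E[\tilde u\mid X_i]=b(TX_i)$.

Now consider the triples $(x,\tilde x,v)$ with
$$x\in\Omega_2,\qquad3\ell(x)\le|\tilde x-x|\le4\ell(x),\qquad|v|\le\ell(x)/(8A).$$
The equations $\Gamma_z(x)=\Gamma_y(\tilde x)=v$ determine $z$ and $y$ uniquely, with $|z-x|,|y-\tilde x|\le\ell(x)/8$. Then $z,y\in\Omega_1$ and $0.95\le s/\ell(x)\le1.05$. Consequently $(z,y)\in P$ and $|v|\le s/(4A)$.

The map $(x,\tilde x,v)\mapsto(z,y,v)$ is injective and locally Lipschitz. Its Jacobian is
$$\frac{\rho(x)\,\rho(\tilde x)}{\rho(z_1,x')\,\rho(y_1,\tilde x')}\ge A^{-4}.$$
Fix a smooth probability density $\eta$ supported in $\{3\le|\cdot|\le4\}$, and put
$$k(x,\tilde x)=\mathbf 1_{\Omega_2}(x)\,\ell(x)^{-d}\,\eta\Big(\frac{\tilde x-x}{\ell(x)}\Big).$$
Changing variables in (A.9) and integrating out $v$ gives
$$\iint k(x,\tilde x)\big(b(\tilde x)-b(x)\big)^2\,d\tilde x\,dx\lesssim\mathbb ER(\phi_1).\tag{A.10}$$

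**(d) The second test function.** Define the deterministic functions
$$\phi_2(\tilde x)=-\int k(x,\tilde x)b(x)\,dx,\qquad U_2(\tilde x)=\int_{\Omega_2}\ell(x)^{-d}\Big(5-\frac{|\tilde x-x|}{\ell(x)}\Big)_+|b(x)|\,dx .$$
Wherever the integrands are nonzero, $\ell(x)\asymp\ell(\tilde x)$. Since $|b|\le\ell$, we get
$$|\phi_2|\lesssim U_2\lesssim\ell,\qquad|J\phi_2|\lesssim U_2/\ell,\qquad|\nabla U_2|\lesssim1 .$$
The kernel defining $U_2$ has bounded integrals in each variable, so $\|U_2\|_2\lesssim\|b\|_2\lesssim\mathcal E$. Lemma 4.2 applies with $a=0$. Since $\mathbb E\nu(\phi_2)=0$, it gives
$$\iint k(x,\tilde x)\,b(x)b(\tilde x)\,\rho(\tilde x)\,d\tilde x\,dx=\mathbb ER(\phi_2)\le C(\delta\mathcal E+\delta^2).\tag{A.11}$$

Finally, integrate the inequality
$$b(x)^2\le\big(b(\tilde x)-b(x)\big)^2+2b(x)b(\tilde x)$$
against $k(x,\tilde x)\rho(\tilde x)$. By (A.8), (A.10) and (A.11), $\int_{\Omega_2}b^2\lesssim\delta\mathcal E+\delta^2$. The set $\Omega\setminus\Omega_2$ has volume $O(h)$, and $|b|\le2h$ on it. It therefore contributes $O(h^3)=O(\delta^2)$. □

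### A.2 Proof of the lower bounds

By Proposition 4.2, it suffices to bound $\mathcal E^2$ from below, since $\epsilon^2$ is of smaller order than each claimed rate. Note that $\mathcal E$ does not depend on $W$, $L$ or the choice of $\widehat f_\theta$. The maximizers below range over compact sets of continuous functions and are chosen measurably.

#### A.2.1 Proof of Lemma 4.3

If $v$ is admissible for $S_Q(0)$, then $v^\sharp\le2$, and $v^\sharp$ vanishes outside the $2\epsilon$-neighborhood of $Q$. Lemma 4.1 gives the upper bound.

By the symmetries of $Q$, all the numbers $S_Q(\pm e_j)$ equal $S_Q(e_1)\ge0$. Let $v_{\pm j}$ be the corresponding maximizers, and put
$$u_{\pm j}=\pm x_j+v_{\pm j},\qquad\bar u=\frac1{2d}\sum_{j=1}^d(u_j+u_{-j}),\qquad g=\Big(\frac{u_j-u_{-j}}2\Big)_{j=1}^d .$$
The map $g$ is the identity outside the interior of $Q$, and $|g(x)-g(y)|\le2d|x-y|$. Brouwer's theorem, in its no-retraction form, gives $g(Q)\supset Q$.

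Let $\Psi\in C^1$ be supported in $Q$, with $|\nabla\Psi|\le1/d$. Then
$$\nabla(\bar u+\Psi\circ g)=\sum_{j=1}^d\sum_\pm\Big(\frac1{2d}\pm\frac12\,\partial_j\Psi(g)\Big)\nabla u_{\pm j}$$
is a convex combination of vectors in $[-2,2]^d$. Hence $\bar u+\Psi\circ g$ is admissible for $S_Q(0)$.

Let $K$ be a large constant depending only on $d$, and suppose $s\ge K\epsilon$. Partition $Q$ into $N$ equal cubes $Q_k$ of side $t\in[K\epsilon,2K\epsilon]$, with centers $y_k$. Split each $Q_k$ into $(8d)^d$ equal cells.

Each $y_k$ has a preimage under $g$ in some cell, and $g$ maps that whole cell within distance $t/4$ of $y_k$. Different $k$ therefore give different cells. The expected number of cells without a design point is at most
$$(8d)^dN\exp\big(-(K/(8d))^d\big)\le N/2.$$
Call $k$ *good* if $|g(X_i)-y_k|\le t/4$ for some $i$. The expected number of good indices is then at least $N/2$.

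Choose $C^1$ functions $\varphi_k\ge0$, supported in the interior of $Q_k$, with $|\nabla\varphi_k|\le1/d$ and $\varphi_k\ge t/(8d)$ within distance $t/4$ of $y_k$. Let $(\xi_i^*)$ be an independent copy of the noise, and put
$$\nu^*=\frac1n\sum_i\xi_i^*\delta_{X_i},\qquad\Psi=\sum_k\operatorname{sign}\big(\nu^*(\varphi_k\circ g)\big)\,\varphi_k .$$
Given the original data, $\nu^*(\varphi_k\circ g)$ is a centered Gaussian variable. For good $k$, its standard deviation is at least $Vt/(8dn)$. Thus
$$\mathbb E\nu^*(\Psi\circ g)\ge cNt/n\ge c_1\epsilon|Q|,$$
where $c_1>0$ depends only on $d$ and $V$.

We also have $\mathbb E\nu(\bar u)=S_Q(e_1)$ and $\mathbb E\nu^*(\bar u)=0$. Since $\Psi$ is odd in $\xi^*$, $\mathbb E\nu(\Psi\circ g)=0$. For $\tau\in[0,1]$, the measure $\sqrt{1-\tau^2}\,\nu+\tau\nu^*$ has the same law as $\nu$. Testing it with $\bar u+\Psi\circ g$ gives
$$S_Q(0)\ge\sqrt{1-\tau^2}\,S_Q(e_1)+\tau c_1\epsilon|Q| .$$
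Optimizing over $\tau$ yields $S_Q(0)^2-S_Q(e_1)^2\ge(c_1\epsilon|Q|)^2$. Together with the upper bound, this proves the lemma with $c_0=c_1^2/(2C_0)$. □

#### A.2.2 Proof of Theorem 4.3

*Preliminaries for $f_0(x)=x_1$.* Partition $\Omega$ into grid cubes of side $s=1/(2\lceil\epsilon^{-1/2}\rceil)$, so that $s^2\asymp\epsilon$. Let $q(x)$ be the distance from $x$ to the boundary of its cube, and let $w^\circ=[w]_q$. For every grid cube $Q$, the function $\mathbf 1_Qw^\circ$ is admissible for $S_Q(e_1)$, because $|e_1+\nabla w|\le2$ and $|e_1\pm\nabla q|\le2$.

Let $D$ be a union of grid cubes to which Lemma 4.3 applies. Let $v$ be the sum of the maximizers for $S_Q(0)$ over $Q\subset D$. Then $|v|\le2q\le s$, and for $t\in[0,1]$,
$$\mathbb E\nu\big((1-t)v-\mathbf 1_Dw^\circ\big)\ge(c_0-tC_0)\,\epsilon|D|.\tag{A.12}$$
On the other hand, (4.2) shows that every random $F\in\mathcal F$ satisfies
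$$\mathbb E\nu(F-\widehat f)\le\mathcal E\,\big(\mathbb E\|F-\widehat f\|_n^2\big)^{1/2}.\tag{A.13}$$
We also use the following fact, valid for any unions $D'$ of grid cubes:
$$\mathcal E^2=o(s^2|D'|)\quad\Longrightarrow\quad\mathbb E\big|D'\cap\{q\le|w|+C\epsilon\}\big|=o(|D'|).\tag{A.14}$$
To see this, fix $\tau>0$. For large $n$, the set lies in $(D'\cap\{q\le2\tau s\})\cup\{|w|\ge\tau s\}$. Its expected volume is thus at most $4d\tau|D'|+C\mathcal E^2/(\tau s)^2$. Let $n\to\infty$ and then $\tau\to0$.

*Proof of (i).* Suppose, to the contrary, that $\mathcal E^2=o(s^3)$ along a subsequence. Take $D=\{x_1\le s\}$ and $t=c_0/(2C_0)$. Put $F=\widehat f$ outside $D$, and on $D$ put
$$F(x)=\operatorname{med}\Big(s+(1-t)v(x),\ \ \widehat f(s,x')-2(s-x_1),\ \ \widehat f(s,x')+2(s-x_1)\Big).$$
This function is continuous across $x_1=s$ and satisfies $|\nabla F|\le2$. On $D$, its value lies between $s+(1-t)v(x)$ and $\widehat f(s,x')$. Hence $F\in\mathcal F$. Also $|F-\widehat f|\le4s\mathbf 1_D$, so (A.13) gives
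$$\mathbb E\nu(F-\widehat f)\le4\mathcal Es^{3/2}=o(s^3).\tag{A.15}$$

Define $\psi$ by
$$F-\widehat f=(s-x_1)_++(1-t)v-\mathbf 1_Dw^\circ+\psi .$$
Then $\|\psi\|_{W^{1,\infty}}\lesssim1$ and $\psi=0$ outside $D$. On $D$ we have $|v|\le2(s-x_1)$. So $\psi(x)=0$ whenever $|w(x)|\le q(x)$ and $|w(s,x')|\le2t(s-x_1)$. With $D'=\{x_1\le2s\}$, it follows that $\psi^\sharp$ vanishes outside
$$Z=D'\cap\Big(\{q\le|w|+C\epsilon\}\cup\{|x_1-s|\le C|w(s,x')|+C\epsilon\}\Big).$$

As in [14], the Lipschitz bound on $w$ gives $|w(s,x')|^3\lesssim\int_0^1w(x_1,x')^2\,dx_1$. By Hölder's inequality,
$$\mathbb E\int|w(s,x')|\,dx'\lesssim\mathcal E^{2/3}=o(s).$$
Together with (A.14), this shows that $\mathbb E|Z|=o(s)$. Lemma 4.1 now gives
$$\mathbb E|\nu(\psi)|\lesssim\Big(\int_{D'}\mathbb EG^2\Big)^{1/2}(\mathbb E|Z|)^{1/2}=o(\epsilon s).$$
Since $\mathbb E\nu((s-x_1)_+)=0$, (A.12) implies $\mathbb E\nu(F-\widehat f)\ge(c_0/2-o(1))\,\epsilon s$. This contradicts (A.15), because $\epsilon s\asymp s^3$. Therefore $\mathcal E^2\gtrsim s^3\asymp n^{-3/(2d)}$.

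*Proof of (ii).* Let $r=1/\lceil n^{1/(d+2)}\rceil$, so that $2^{-d-2}\le nr^{d+2}\le1$. Let $\xi$ take each of the values $\pm V/r$ with probability $r^2/2$, and the value $0$ otherwise. Partition $\Omega$ into cubes $Q$ of side $r$, and let $\varphi_Q=\mathbf 1_Q\operatorname{dist}(\cdot,\partial Q)$.

Consider the event that $Q$ contains exactly one point with nonzero noise, and that $\varphi_Q\ge r/4$ at this point. Its probability is $2^{-d}nr^{d+2}(1-r^{d+2})^{n-1}\ge c$. Hence $\mathbb E|\nu(\varphi_Q)|\ge c/n$.

For $0<t\le1$, the function $u=t\sum_Q\operatorname{sign}(\nu(\varphi_Q))\varphi_Q$ lies in $\mathcal F$. Since $\widehat{\mathcal L}(\widehat f)\le\widehat{\mathcal L}(u)$,
$$2\,\mathbb E\nu(w)\ge2\,\mathbb E\nu(u)-\mathbb E\|u\|_n^2\ge(ct-t^2)r^2 .$$
A small fixed $t$ gives $\mathbb E\nu(w)\ge c_2r^2$ with $c_2>0$.

Now partition $\Omega$ into cubes $I$ of side $r/M$, where $M$ is an integer. Replacing $w$ by its mean on each $I$ gives
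$$\nu(w)\le\frac{2dr}M\,|\nu|(\Omega)+\Big(\sum_I\frac{\nu(I)^2}{|I|}\Big)^{1/2}\|w\|_2 .$$
Here $\mathbb E|\nu|(\Omega)=Vr$ and $\mathbb E\sum_I\nu(I)^2/|I|=V^2M^d/(nr^d)\lesssim M^dr^2$. Thus
$$c_2r^2\le2dVr^2/M+CM^{d/2}r\,\mathcal E .$$
A large fixed $M$ gives $\mathcal E^2\gtrsim r^2\asymp n^{-2/(d+2)}$. □

#### A.2.3 Proof of Theorem 4.4

We use the preliminaries of Section A.2.2. Let $D$ be the union of the slabs $\{2ks\le x_1\le(2k+1)s\}$ for integers $0\le k<1/(2s)$, so that $|D|=1/2$. Put $\rho_n=2-\rho_0$ on $D$ and $\rho_n=\rho_0$ elsewhere, where $\rho_0\in(0,1)$. The constant $c_0$ of Lemma 4.3 does not depend on $\rho_0$.

By the computation (A.1), Lemma 4.1(i) applies to the restriction of $\nu$ to $\Omega\setminus D$, with parameter $V\sqrt{2\rho_0}$. We can therefore fix $\rho_0$, depending only on $d$ and $V$, so that
$$\mathbb E|\nu(\mathbf 1_{\Omega\setminus D}\,w^\circ)|\le C_dV\sqrt{\rho_0}\,\epsilon\le c_0\epsilon/4.\tag{A.16}$$

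Let $\chi(x_1)\in[0,s]$ be the triangular wave with slope $-1$ on $D$ and slope $+1$ elsewhere. The function $F=x_1+\chi+v$ has gradient $\nabla v$ on $D$ and $2e_1$ elsewhere, and $|F|\le1+2s\le2$. Hence $F\in\mathcal F$, and
$$F-\widehat f=\chi+(v-\mathbf 1_Dw^\circ)-\mathbf 1_{\Omega\setminus D}\,w^\circ-(w-w^\circ).$$

Suppose that $\mathcal E^2=o(s^2)$ along a subsequence. The function $(w-w^\circ)^\sharp$ is bounded and vanishes outside $\{q\le|w|+C\epsilon\}$. Lemma 4.1 and (A.14), with $D'=\Omega$, give $\mathbb E|\nu(w-w^\circ)|=o(\epsilon)$. Combining this with $\mathbb E\nu(\chi)=0$, (A.12) for $t=0$, and (A.16), we obtain
$$\mathbb E\nu(F-\widehat f)\ge(c_0/4-o(1))\,\epsilon .$$
However, $|F-\widehat f|\le2s+|w|$, so (A.13) bounds the left side by $\mathcal E(2s+\mathcal E)=o(\epsilon)$. This contradiction proves $\mathcal E^2\gtrsim s^2\asymp n^{-1/d}$. □
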